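\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{url}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\D}{\mathbf{D}}
\newcommand{\Hc}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Multi-Dimensional Scaling on Groups:\\ Eigenspaces First}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetry in a dataset often dictates the output of a spectral algorithm. For multi-dimensional scaling (MDS) on a finite group with a bi-invariant metric, Blumstein and Kvinge make this precise: the kernel is a real combination of irreducible characters, and its coefficients, rescaled, are the eigenvalues.

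The usual proofs develop Fourier analysis on the group and then check that it diagonalizes the MDS matrix. We give a simpler proof by working in the opposite order. We diagonalize the matrix and find the representations inside its eigenspaces. One short lemma does this, and the theorem is then read from a single row of the matrix. Nothing is assumed beyond linear algebra.
\end{abstract}

\section{Introduction}

Rankings, binary strings and periodic measurements all take values in finite groups, and representations are a standard tool for analyzing them \cite{Dia88}. More recently, representations have been used to build kernels for Gaussian processes \cite{ASTB} and to explain the geometry of word embeddings \cite{STM}.

This paper concerns the main theorem of Blumstein and Kvinge \cite[Theorem III.1]{BK}, which gives the MDS spectrum of a bi-invariant metric. They deduce it from the fact that the irreducible characters are an orthonormal basis of the class functions. It also follows from the classical eigenvalue computation of Diaconis and Shahshahani \cite{DS81}, for which see \cite[Section 4]{FK}, or from the Peter--Weyl basis, as in \cite[Section 2]{CH}. Each of these derivations rests on a structure theorem for functions on the group, and most of the work lies in that theorem.

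Closest to our method is the paper of Peter and Weyl \cite{PW27}, who obtained representations of a compact group from the eigenspaces of auxiliary integral operators. Splitting the eigenspaces of an invariant operator into irreducibles is also familiar for finite groups \cite[Remark 2.13]{ST}. We borrow this idea, along with Schur's averaging argument \cite[Section 2.2]{Ser77}, and claim neither as new. Our observation is that when they are applied to the MDS matrix itself, they prove the whole theorem at once, so that the other stages of the usual proofs can be dropped.

The paper contributes the following.
\begin{itemize}
\item A self-contained proof of the full theorem, with explicit eigenvectors, from one lemma which handles one representation at a time (Section \ref{sect-proof}).
\item A short check that the decomposition obtained is canonical, so that eigenvalues can be read from any character expansion of the kernel (Proposition \ref{prop-canonical}).
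\end{itemize}

Section \ref{sect-mds} fixes notation for MDS. Section \ref{sect-groups} states and proves the theorem and compares the proof with earlier ones. Section \ref{sect-hamming} illustrates it with Hamming distance, and Section \ref{sect-conclusion} concludes.

\section{Multidimensional Scaling}
\label{sect-mds}

We follow \cite[Chapter 14]{MKB}. Let $\D$ be the distance matrix of a metric space $(X,d)$ with $n$ points, and let $\D\circ\D$ be its entrywise square. The \emph{MDS matrix} has a non-centered and a centered form,
\[
\M=-\tfrac12\,\D\circ\D
\quad\text{or}\quad
\M=-\tfrac12\,\Hc(\D\circ\D)\Hc,
\]
where $\Hc=\I-\frac1n\one\one^T$. Our proof covers both. The entries $m(x,y)$ of $\M$ form the \emph{MDS kernel}.

We regard $\M$ as an operator on the space $L^2(X)$ of complex functions on $X$, with inner product
\[
\langle\phi,\psi\rangle=\sum_{x\in X}\phi(x)\overline{\psi(x)}.
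\]
Since $\M$ is real and symmetric, its eigenvalues are real and $L^2(X)$ is the orthogonal direct sum of its eigenspaces. MDS chooses an orthonormal eigenbasis, and each basis function $u$ with eigenvalue $\lambda$ gives the point $x$ a coordinate $\sqrt{|\lambda|}\,u(x)$. Classical MDS keeps the coordinates with $\lambda>0$. The pseudo-Euclidean version also keeps those with $\lambda<0$.

\section{MDS on groups}
\label{sect-groups}

Now let $X=G$ be a finite group with identity $e$, and let $d$ be \emph{bi-invariant}:
\[
d(xgy,xhy)=d(g,h)\qquad\text{for all } g,h,x,y\in G.
\]
A \emph{translation} is an operator on $L^2(G)$ which sends $\phi$ to the function $g\mapsto\phi(xgy)$, for fixed $x$ and $y$. The translations form a group of permutation matrices. We call a subspace \emph{bi-invariant} if every translation preserves it.

Bi-invariance of $d$ says that the translations commute with $\D\circ\D$. Like all permutation matrices, they commute with $\Hc$. Hence they commute with $\M$, and \emph{every eigenspace of $\M$ is bi-invariant}.

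\subsection{Representations and Characters}

We need only definitions. A \emph{representation} $(V,\rho)$ is a homomorphism $\rho$ from $G$ to the invertible operators on a complex vector space $V$ of finite dimension $d_\rho\geq1$. It is \emph{irreducible} if no subspace other than $0$ and $V$ is preserved by every $\rho(g)$. Its \emph{character} is the function $g\mapsto\tr\rho(g)$. Two representations are \emph{equivalent} if they have the same matrices in suitable bases.

The group acts on $L^2(G)$ by $(g\cdot\phi)(x)=\phi(g^{-1}x)$. A subspace preserved by this action is \emph{left-invariant}. It is a \emph{copy of $V$} if the action on it is equivalent to $\rho$.

When $\rho$ is given by unitary matrices, we define its \emph{block} to be the list of the $d_\rho^2$ functions
\[
u_{ab}(g)=\sqrt{\frac{d_\rho}{|G|}}\;\overline{\rho(g)_{ab}},
\qquad 1\leq a,b\leq d_\rho .
\]

\begin{theorem}[{\cite[Theorem III.1]{BK}}]
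\label{thm-main}
Let $m$ be the MDS kernel of a bi-invariant metric on $G$, and put $\mu(g)=m(g,e)$. There are pairwise inequivalent irreducible unitary representations $(V_i,\rho_i)$, $1\leq i\leq k$, with dimensions $d_i$ and characters $\chi_i$, such that:
\begin{itemize}
\item[i.] $\mu=\sum_{i=1}^k\sigma_i\chi_i$, with every $\sigma_i$ real.
\item[ii.] The block of $\rho_i$ consists of eigenvectors of $\M$ with eigenvalue $\lambda_i=\frac{|G|}{d_i}\sigma_i$.
\end{itemize}
Together the blocks form an orthonormal basis of $L^2(G)$. Thus, if the columns of $\V_i$ are the block of $\rho_i$, then $\M$ has the spectral decomposition
\begin{equation}
\label{eqn-spectral}
\M=\sum_{i=1}^k\lambda_i\V_i\V_i^H .
\end{equation}
\end{theorem}

The statement in \cite{BK} speaks of the eigenspace determined by $V_i$ without naming a basis. That space is the sum of all copies of $V_i$ in $L^2(G)$, and Proposition \ref{prop-canonical} confirms that the block of $\rho_i$ spans it. Different $i$ may share an eigenvalue, and terms with $\sigma_i=0$ may be left out of both sums.

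\subsection{Proof of the theorem}
\label{sect-proof}

\begin{lemma}
\label{lem-blocks}
Every bi-invariant subspace $E\subseteq L^2(G)$ has an orthonormal basis made up of blocks of irreducible unitary representations.
\end{lemma}

\begin{proof}
We use induction on $\dim E$, the case $E=0$ being trivial. Choose a nonzero left-invariant subspace of $E$ of least dimension. Let $\rho(g)$ be the matrix of $g$ on this subspace in an orthonormal basis $(f_a)$. Then $\rho$ is unitary, and it is irreducible by minimality.

\emph{The block of $\rho$ lies in $E$.} We have
\[
\overline{\rho(g)_{ab}}=\langle f_a,\,g\cdot f_b\rangle
=\sum_{x\in G}\overline{f_b(x)}\,f_a(gx).
\]
As a function of $g$, this is a linear combination of translates of $f_a\in E$.

\emph{The block is orthonormal.} Let $r_a(g)$ be row $a$ of $\rho(g)$. Fix $a,a'$ and form the square matrix
\[
\Sm=\frac{d_\rho}{|G|}\sum_{g\in G}r_a(g)^H\,r_{a'}(g),
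\]
whose $(b,b')$ entry is $\langle u_{ab},u_{a'b'}\rangle$. Since $r_a(gh)=r_a(g)\rho(h)$, replacing $g$ by $gh$ gives $\Sm=\rho(h)^{-1}\Sm\rho(h)$. An eigenspace of $\Sm$ is therefore preserved by every $\rho(h)$, so by irreducibility $\Sm$ is scalar. The rows of $\rho(g)$ are orthonormal, so $\tr\Sm=d_\rho\delta_{aa'}$. Hence $\Sm=\delta_{aa'}\I$, as required.

\emph{Remove the block.} Its span $U$ is bi-invariant, because $\rho(xgy)=\rho(x)\rho(g)\rho(y)$. The translations form a group of unitary operators, so $E\cap U^\perp$ is bi-invariant too. The induction hypothesis supplies the rest of the basis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Apply the lemma to each eigenspace of $\M$. This gives an orthonormal basis of $L^2(G)$ made up of the blocks of some $\rho_1,\dots,\rho_k$, where the $i$th block has a real eigenvalue $\lambda_i$. So \eqref{eqn-spectral} holds. As $\rho_i(e)=\I$, its $(e,g)$ entry reads
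\begin{align*}
\mu(g)=m(e,g)
&=\sum_{i=1}^k\frac{\lambda_id_i}{|G|}\sum_{a,b}\overline{\rho_i(e)_{ab}}\;\rho_i(g)_{ab}\\
&=\sum_{i=1}^k\frac{\lambda_id_i}{|G|}\,\chi_i(g).
\end{align*}
This proves both (i) and (ii), with $\sigma_i=\lambda_id_i/|G|$. Finally, $\overline{\chi_i}$ is a nonzero vector in the span of the $i$th block. The $\chi_i$ are therefore linearly independent, and in particular the $\rho_i$ are pairwise inequivalent.
\end{proof}

The construction involved choices, but the eigenspaces and coefficients it produces do not depend on them.

\begin{proposition}
\label{prop-canonical}
In Theorem \ref{thm-main}:
\begin{itemize}
\item[a.] The span of the block of $\rho_i$ is a direct sum of $d_i$ copies of $V_i$, and it contains every copy of $V_i$.
\item[b.] Every irreducible representation is equivalent to some $\rho_i$. Hence (i) is the only expansion of $\mu$ in distinct irreducible characters.
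\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\Phi=(\phi_1,\dots,\phi_{d_i})$ be a row of linearly independent functions. The group acts on them by the matrices $\rho_i$ exactly when $\Phi(g^{-1}x)=\Phi(x)\rho_i(g)$ for all $g,x$. This is equivalent to $\Phi(x)=\Phi(e)\rho_i(x)^H$ for all $x$. Each of the $d_i$ rows of $\rho_i(x)^H$ has this form, and every $\Phi$ of this form is a combination of those rows.

(b) Let $(W,\tau)$ be irreducible and let $0\neq w\in W$. The linear map $\phi\mapsto\sum_g\phi(g)\tau(g)w$ from $L^2(G)$ to $W$ is nonzero and commutes with the actions of $G$. By (a), it is nonzero on a copy of some $V_i$. The kernel and image of this restriction are preserved by $G$, so it is an isomorphism. Uniqueness of the expansion follows from the linear independence of the $\chi_i$.
\end{proof}

In particular, one block is the constant unit vector, coming from the trivial representation. The matrix $\Hc$ kills this vector and fixes all the other blocks. Centering thus deletes one term of \eqref{eqn-spectral} and leaves the rest unchanged.

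\subsection{Comparison with earlier proofs}

We know of three earlier routes, and we count each together with the results it quotes. All three use the \emph{scalar lemma}: if $\mu$ is a class function and $\rho$ is irreducible, then $\sum_g\mu(g)\rho(g)$ is a scalar matrix, whose value is found by taking a trace.

\emph{Characters} \cite{BK}. The expansion in (i) comes from the basis theorem for class functions \cite[Proposition 2.30]{FH91}. Behind that theorem are complete reducibility, the orthogonality of every pair of irreducible characters, and the scalar lemma. Part (ii) is a further computation, which \cite{BK} leaves to the reader.

\emph{The regular representation} \cite{DS81,FK}. The eigenvalues come from the scalar lemma and the theorem that $L^2(G)$ is a direct sum of $d_i$ copies of each $V_i$. This theorem has character-free proofs \cite{Put}. A short one combines complete reducibility with a double count of the equivariant maps $L^2(G)\to V_i$. One then needs Fourier inversion to obtain (i) and to relate $\sigma_i$ to $\lambda_i$, and orthogonality of the summands to obtain \eqref{eqn-spectral}.

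\emph{Matrix entries} \cite[Chapter 3E]{Dia88}, \cite{CH}. One makes every irreducible representation unitary, proves orthogonality within each block and between blocks, and proves that the blocks span. The scalar lemma then shows that they consist of eigenvectors.

From all of this, the proof of Theorem \ref{thm-main} keeps one computation, the orthonormality of a single block. The other steps are replaced by the one-line observation that the block stays in $E$:
\begin{itemize}
\item A block consists of eigenvectors because it was found in an eigenspace. No scalar lemma for $\mu$ is needed.
\item Blocks are mutually orthogonal because each was found in the complement of the earlier ones. No map between two different representations is considered.
\item The blocks span because the induction runs until nothing is left. No completeness theorem or multiplicity count is needed beforehand.
\item The expansion, the reality of its coefficients and the eigenvalue formula are all one row of \eqref{eqn-spectral}. No inversion formula is needed.
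\end{itemize}
Maps between different representations enter only in the uniqueness statement, Proposition \ref{prop-canonical}(b).

\section{MDS with Hamming distance}
\label{sect-hamming}

Since the eigenvectors are explicit, so is the embedding: the coordinates of $g$ are the entries of the matrices $\sqrt{|\sigma_i|}\,\overline{\rho_i(g)}$. (See \cite{STM} for such coordinates under one-sided invariance.) Substituting \eqref{eqn-spectral} into the identity $d(g,h)^2=m(g,g)+m(h,h)-m(g,h)-m(h,g)$ gives
\begin{equation}
\label{eqn-distance}
d(g,h)^2=\sum_{i=1}^k\sigma_i\,\|\rho_i(g)-\rho_i(h)\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. We illustrate this with the two non-centered kernels expanded in \cite[Section IV]{BK}. The proof above does not depend on these examples.

\subsection{Binary strings}

On $G=C_2^r$ put $s_j(g)=(-1)^{g_j}$. The Hamming distance to $e$ is $\frac12(r-\sum_js_j)$, so
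\[
\mu=-\frac{r^2+r}{8}+\frac r4\sum_js_j-\frac14\sum_{j<l}s_js_l .
\]
The $s_j$ and $s_js_l$ are distinct one-dimensional characters, and their eigenvalues are therefore $r2^{r-2}$ and $-2^{r-2}$ respectively. Two strings at distance $t$ are separated by $t$ of the $s_j$ and by $t(r-t)$ of the $s_js_l$. Equation \eqref{eqn-distance} thus becomes $t^2=rt-t(r-t)$.

\subsection{Permutations}

On $G=S_n$ with $n\geq4$, the Hamming distance to $e$ is $n-1-\chi_{n-1,1}$, where $\chi_{n-1,1}$ is the standard character. Its square decomposes into irreducible characters as
\[
\chi_{n-1,1}^2=1+\chi_{n-1,1}+\chi_{n-2,2}+\chi_{n-2,1,1}
\]
(see \cite{FH91}), and so
\begin{align*}
\mu={}&-\frac{(n-1)^2+1}{2}+\frac{2n-3}{2}\,\chi_{n-1,1}\\
&-\frac12\,\chi_{n-2,2}-\frac12\,\chi_{n-2,1,1}.
\end{align*}
The only positive eigenvalue is $(2n-3)\,n!/(2n-2)$, with multiplicity $(n-1)^2$. The permutation matrices $P_g$ form the orthogonal sum of the trivial and standard representations, and $\|P_g-P_h\|_F^2=2d(g,h)$. Classical MDS therefore returns, up to isometry, a scaled copy of the permutation matrices, with distances $\sqrt{(2n-3)\,d(g,h)}$.

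\section{Conclusion}
\label{sect-conclusion}

We have derived the MDS spectrum of a bi-invariant metric from the spectral theorem and one lemma on bi-invariant subspaces. The representations are constructed in the course of the proof, so no prior character theory is required.

We used only that $\M$ is real, symmetric and commutes with translations. The same proof therefore applies to real bi-invariant covariance kernels on finite groups, and to adjacency matrices of undirected Cayley graphs whose connection sets are closed under conjugation.

\begin{thebibliography}{99}

\bibitem{ASTB}
I.~Azangulov, A.~Smolensky, A.~Terenin, and V.~Borovitskiy, \emph{Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces I: the compact case}, arXiv:2208.14960, 2022.

\bibitem{BK}
M.~Blumstein and H.~Kvinge, \emph{Multi-dimensional scaling on groups}, arXiv:1812.03362, 2018.

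\bibitem{CH}
Y.~Chen and X.~Hu, \emph{Spectra and eigenspaces of non-normal Cayley graphs}, arXiv:2504.04134, 2025.

\bibitem{Dia88}
P.~Diaconis, \emph{Group representations in probability and statistics}, Institute of Mathematical Statistics, Hayward, CA, 1988.

\bibitem{DS81}
P.~Diaconis and M.~Shahshahani, \emph{Generating a random permutation with random transpositions}, Z. Wahrsch. Verw. Gebiete \textbf{57} (1981), 159--179.

\bibitem{FK}
B.~Foster-Greenwood and C.~Kriloff, \emph{Spectra of Cayley graphs of complex reflection groups}, arXiv:1502.07392, 2015.

\bibitem{FH91}
W.~Fulton and J.~Harris, \emph{Representation theory: a first course}, Springer, New York, 1991.

\bibitem{MKB}
K.~V. Mardia, J.~T. Kent, and J.~M. Bibby, \emph{Multivariate analysis}, Academic Press, London, 1979.

\bibitem{PW27}
F.~Peter and H.~Weyl, \emph{Die Vollst\"andigkeit der primitiven Darstellungen einer geschlossenen kontinuierlichen Gruppe}, Math. Ann. \textbf{97} (1927), 737--755.

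\bibitem{Put}
A.~Putman, \emph{Representation theory without character theory}, note, \url{https://academicweb.nd.edu/~andyp/notes/RepTheoryWithoutChar.pdf}.

\bibitem{ST}
F.~Scarabotti and F.~Tolli, \emph{Harmonic analysis on a finite homogeneous space}, arXiv:math/0701533, 2007.

\bibitem{Ser77}
J.-P. Serre, \emph{Linear representations of finite groups}, Springer, New York, 1977.

\bibitem{STM}
L.~Storan, A.~Tolias, and N.~Miolane, \emph{Group-invariant statistics determine embedding geometry: harmonic analysis of representations from Bach to the night sky}, arXiv:2610.00647, 2026.

\end{thebibliography}

\end{document}
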